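# Axis-Parallel Tree Decomposition Is Rate–Distortion Optimal up to Constant Factors in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods for large-scale SVMs often use axis-parallel trees, and it is natural to ask how much they lose against oblique or Voronoi partitions. We bound the loss on every finite data set by factors that do not depend on the dimension. First, for any partition and any $\varepsilon>0$, there is a random axis-parallel tree whose expected squared-error distortion and expected entropy are at most $1+\varepsilon$ and $1+O(1/\varepsilon)$ times those of the partition. The same holds against Shannon's rate–distortion function, and the tradeoff is optimal up to the constant. Second, suppose the data lie in the unit ball and a partition has $Q$ cells whose convex hulls are $\gamma$ apart. Then an axis-parallel tree with $Q^{O(\log(1/\delta)/\gamma^2)}$ leaves reproduces it on all but a fraction $\delta$ of the data. The exponent has the optimal order when $Q$ or $\delta$ is fixed. Third, for two classes separated in this sense, the usual information-gain tree has at most $n^{1-\Omega(\gamma^2/\log(1+2/\gamma))}$ heterogeneous leaves on $n$ samples.

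**Keywords:** binary tree, tree decomposition, rate–distortion theory, margin-based theory, gain ratio, support vector machine

## 1. Introduction

A common way to train support vector machines (SVMs) on a large data set is to divide the data space into regions and solve one small problem per region. The DTSVM method of Chang et al. (2010) obtains its regions from an axis-parallel decision tree. Other methods use Voronoi cells or clustering (Hsieh et al., 2014; Meister and Steinwart, 2016). Chang et al. chose axis-parallel cuts for their speed and left open what oblique or Voronoi regions would gain. One of their data sets has over sixteen million features, so a useful answer cannot depend on the dimension.

Three lines of work bear on the question. The first concerns *intrinsic dimension*. Dasgupta and Freund (2008) gave a set in $\mathbf R^d$ of doubling dimension $O(\log d)$ on which $k$-d trees need $d$ levels to halve the diameter, and they proposed random oblique cuts instead. Verma et al. (2009) analyzed further oblique rules, and Vempala (2012) analyzed $k$-d trees after a random rotation. The negative example concerns depth. It leaves room for unbalanced trees with few regions.

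The second line concerns *explainable clustering* (Dasgupta et al., 2020). With exactly $k$ leaves, the worst-case loss of an axis-parallel tree against the optimal $k$-means cost is a factor between $\Omega(k)$ and $O(k\log\log k)$ (Esfandiari et al., 2022; Gupta et al., 2023). Frost et al. (2020) proposed using more leaves. Makarychev and Shan (2022), in the work closest to ours, obtained the factor $O(\alpha^{-1}\log^2k\log\log k)$ with $(1+\alpha)k$ leaves. These factors are free of the dimension, but they grow with $k$.

The third line concerns *source coding*, where the size of a partition is measured by its entropy. Ziv (1985) showed that a randomly shifted grid is within $0.754$ bits per coordinate of the best quantizer with the same distortion. A grid is an axis-parallel tree, but this loss is proportional to $d$.

In this paper, we show that constant factors suffice in both distortion and entropy. Let $D$ denote squared-error distortion and $H$ entropy. For every finite-valued random vector $X$, every finite-valued variable $Y$ and every $\varepsilon>0$, there is a random axis-parallel tree $T$ with

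$$\mathbf E\,D(T)\le(1+\varepsilon)D(Y),\qquad \mathbf E\,H(T)\le\Big(1+\frac c\varepsilon\Big)I(X;Y),$$

where $c$ is an absolute constant (Theorem 5). If $Y$ is a partition, then $I(X;Y)=H(Y)$. The order $1/\varepsilon$ is necessary for small and large $\varepsilon$ alike (Theorem 7). Because we measure entropy rather than count leaves, this result does not contain that of Makarychev and Shan.

We also obtain three results on trees grown with labels. First, for $\varepsilon\le1$, Quinlan's (1986) gain-ratio criterion attains the tradeoff deterministically (Theorem 6). Second, an oblique tree or Voronoi partition with a fixed Euclidean margin in the unit ball can be reproduced, up to a fixed error, by an axis-parallel tree with polynomially many leaves (Theorems 10 and 11). Third, on two classes with such a linear margin and at a fixed ceiling size, the DTSVM tree sends only a polynomially small fraction of the samples to its SVMs (Theorem 14). Earlier guarantees for greedy trees assume a weak-learning advantage (Kearns and Mansour, 1999) or depend on an $\ell_1$-type norm (Klusowski and Tian, 2024). In general, a Euclidean margin controls those quantities only up to factors that depend on $d$.

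Several of our tools have precedents. Charging cuts to mutual information is a standard device on finite alphabets (see, for example, Raghavendra and Tan, 2012). Makarychev and Shan (2022) use thresholds whose density grows linearly away from a center. Argov and Wagner (2025) apply Cheeger-type arguments to coordinate cuts. The new ingredient is a pair of information inequalities, Lemmas 2 and 3, which hold for real features however sparse or heavy-tailed they are.

Section 2 describes the trees. Sections 3 and 4 give the distortion bounds and the margin bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. The Decomposition Schemes

In this section, we define the two measures by which partitions are compared, and then the three trees that we analyze.

### 2.1 Distortion and Entropy

Throughout, $X$ is a random vector in $\mathbf R^d$ with finitely many values, such as a uniformly chosen training sample. The variable $Y$ is finite-valued and jointly distributed with $X$. We call $Y$ a *partition* if it is a function of $X$. Logarithms are natural, $H_2$ is the binary entropy, and $KL(p\|r)$ is the divergence between Bernoulli distributions.

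**Definition 1** *The distortion of $Y$ is $D(Y)=\mathbf E\|X-\mathbf E[X|Y]\|^2$.*

For a partition, this is the $k$-means cost of its cells. Minimizing $I(X;Y)$ subject to a bound on $D(Y)$ gives Shannon's rate–distortion function (Cover and Thomas, 2006), a lower bound on the entropy of every partition with that distortion.

A *cut* is a variable $Z=\mathbf 1\{X_j\ge t\}$. An axis-parallel tree $T$ has a cut at each internal node, and we identify $T$ with the partition into its leaves. A tree with $L$ leaves has $H(T)\le\ln L$. The randomness of a random tree is independent of $(X,Y)$, and $D(T)$ and $H(T)$ are computed separately for each realization.

At a node $v$, all quantities are conditioned on $X$ reaching $v$. We write

$$V=\mathbf E\|X-\mathbf EX\|^2,\qquad W=\mathbf E\|X-\mathbf E[X|Y]\|^2,\qquad B=V-W$$

for the total, within-class and between-class variances there. A cut is *proper* if both children have positive probability.

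### 2.2 The Decision Trees

**The label-free tree.** At a node, let feature $j$ have mean $m_j$ and standard deviation $s_j$. If $s_j>0$, define

$$w_j(t)=\frac{s_j\,\tau}{1+\ln\tau},\qquad\text{where }\ \tau=1+\frac{|t-m_j|}{s_j}.\tag{1}$$

Draw $(j,t)$ from the proper cuts with density proportional to $w_j(t)$, and continue independently in both children until every leaf contains one point. For $\lambda>0$, let $T_\lambda$ be a pruning of this tree that minimizes $D+\lambda H$. It is found by the usual bottom-up recursion (Breiman et al., 1984; Chou et al., 1989). Neither step refers to $Y$.

**The gain-ratio tree.** Given $Y$ and $\varepsilon$, stop at a node if $B\le\varepsilon W$. Otherwise, choose a proper cut that maximizes $I(Z;Y)/H(Z)$.

**The DTSVM tree.** Given labeled samples and a ceiling size $\sigma$, choose a cut that maximizes the information gain $I(Z;Y)$. Stop when a node has fewer than $\sigma$ samples or every gain is zero. This is the tree of Chang et al. (2010), who train SVMs on its *heterogeneous* leaves, those with more than one label.

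## 3. Distortion Bounds for Axis-Parallel Trees

The entropy of a cut is $H(Z)=I(Z;Y)+H(Z|Y)$. By the chain rule, the first terms, weighted by the probabilities of the nodes, sum to $I(T;Y)\le I(X;Y)$. The task is therefore to bound the second term by the first.

### 3.1 Bounds for One Cut

In the next two lemmas, $U$ is a nonconstant feature and $w$ is its weight (1). Both are proved in Appendix A.

**Lemma 2** $\displaystyle \operatorname{Var}(\mathbf E[U|Y])\le68\int w(t)\,I(\mathbf 1\{U\ge t\};Y)\,dt.$

**Lemma 3** $\displaystyle \int w(t)\,H(\mathbf 1\{U\ge t\}\mid Y)\,dt\le8\sqrt{\operatorname{Var}(U)\cdot\mathbf E\operatorname{Var}(U|Y)}.$

The logarithm in (1) is what allows both to hold. A remote threshold cuts off a rare event, whose entropy exceeds its probability by a logarithmic factor. If that event accounts for a difference between class means, however, it also yields a logarithmic factor more information.

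**Lemma 4** *Let $c_0=544$. At any node containing at least two points, the random cut of the label-free tree satisfies*

$$B\cdot\mathbf E\,H(Z|Y)\le c_0\sqrt{VW}\cdot\mathbf E\,I(Z;Y).$$

**Proof** Let $V_j$ and $W_j$ be the contributions of feature $j$ to $V$ and $W$, and let $S$ be the total weight of the proper cuts. Improper cuts contribute nothing to the integrals above. Summing Lemma 2 over the features gives $B\le68S\,\mathbf E\,I(Z;Y)$. Summing Lemma 3 gives $S\,\mathbf E\,H(Z|Y)\le8\sum_j\sqrt{V_jW_j}\le8\sqrt{VW}$. Multiplying the two inequalities proves the lemma. ∎

### 3.2 Bounds for the Whole Tree

We can now prove the main result.

**Theorem 5** *For all finite-valued $X$ and $Y$ and all $\lambda>0$, the label-free tree satisfies*

$$\mathbf E\big[D(T_\lambda)+\lambda H(T_\lambda)\big]\le D(Y)+\lambda I(X;Y)+3c_0\sqrt{\lambda\,D(Y)\,I(X;Y)}.\tag{2}$$

*Moreover, for every $\varepsilon>0$ there is a random axis-parallel tree $T$ with*

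$$\mathbf E\,D(T)\le(1+\varepsilon)D(Y),\qquad\mathbf E\,H(T)\le\Big(1+\frac{9c_0^2}{4\varepsilon}\Big)I(X;Y).\tag{3}$$

**Proof** Put $K=3c_0$ and $F(W,I)=W+\lambda I+K\sqrt{\lambda WI}$. This function is concave, and it is nondecreasing in each argument.

At a node $v$, let $I$ denote $I(X;Y)$ conditioned on reaching $v$. Let $\Gamma(v)$ be the least conditional value of $D+\lambda H$ over prunings of the subtree at $v$. If the cut $Z$ produces children $v_0,v_1$ with conditional probabilities $\pi_0,\pi_1$, then

$$\Gamma(v)=\min\{V,\ \lambda H(Z)+\pi_0\Gamma(v_0)+\pi_1\Gamma(v_1)\}.$$

We prove $\mathbf E\,\Gamma(v)\le F(W,I)$ by induction on the number of points in $v$. This is immediate if $V\le F(W,I)$, which covers nodes with one point. Otherwise,

$$B>\lambda I+K\sqrt{\lambda WI}.\tag{4}$$

In particular $B>0$, and hence $I>0$.

Fix the cut and let $g=I(Z;Y)$. Averaged over the two children, the within-class variance is at most $W$. By the chain rule, the averaged mutual information is $I-g$. The induction hypothesis and concavity bound the expectation of $\pi_0\Gamma(v_0)+\pi_1\Gamma(v_1)$ by

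$$F(W,I-g)\le F(W,I)-\lambda g-\frac K2\sqrt{\frac{\lambda W}{I}}\;g.$$

Now add $\lambda H(Z)=\lambda g+\lambda H(Z|Y)$, average over the cut, and apply Lemma 4:

$$\mathbf E\,\Gamma(v)\le F(W,I)+\lambda\sqrt W\left(\frac{c_0\sqrt V}{B}-\frac{K}{2\sqrt{\lambda I}}\right)\mathbf E\,g.$$

By (4), we have $V\lambda I=W\lambda I+B\lambda I\le B^2/K^2+B^2\le2B^2$. Since $\sqrt2\,c_0\le K/2$, the expression in parentheses is not positive. This completes the induction, and (2) is the statement at the root.

Let $(z_1,z_2)$ be the pair of right-hand sides in (3). By the arithmetic–geometric mean inequality, the right-hand side of (2) is at most $z_1+\lambda z_2$.

There are only finitely many pairs $(D(T),H(T))$. Suppose no convex combination of them is coordinatewise at most $(z_1,z_2)$. Then a separating line gives $\alpha,\beta\ge0$ with $\alpha z_1+\beta z_2<\alpha D(T)+\beta H(T)$ for every tree $T$. After a small perturbation, $\alpha,\beta>0$. This contradicts (2) at $\lambda=\beta/\alpha$. ∎

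The left-hand side of (2) does not involve $Y$. Thus one label-free procedure competes with the best partition at every resolution. When $Y$ is available and $\varepsilon\le1$, randomness is unnecessary.

**Theorem 6** *For $0<\varepsilon\le1$, the gain-ratio tree satisfies*

$$D(T)\le(1+\varepsilon)D(Y),\qquad H(T)\le\frac{800}{\varepsilon}\,I(X;Y).$$

**Proof** Every leaf has $V\le(1+\varepsilon)W$, and the average of $W$ over the leaves is at most $D(Y)$. This gives the first bound.

At an internal node $W<B/\varepsilon$, so $\sqrt{VW}/B\le\sqrt2/\varepsilon$. By Lemma 4, some proper cut has

$$H(Z)\le(1+\sqrt2\,c_0/\varepsilon)\,I(Z;Y)\le(800/\varepsilon)\,I(Z;Y).$$

The cut of largest gain ratio satisfies this too. Summing over the nodes with their probabilities gives $H(T)\le(800/\varepsilon)I(T;Y)\le(800/\varepsilon)I(X;Y)$. ∎

### 3.3 Further Discussion

The tradeoff (3) cannot be improved by more than a constant, even against Voronoi partitions. The proof is in Appendix B.

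**Theorem 7** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ and all sufficiently large $Q$, there are a finite-valued $X$, in some dimension, and a Voronoi partition $Y$ with at most $Q$ cells such that every random axis-parallel tree with $\mathbf E\,D(T)\le(1+\varepsilon)D(Y)$ has*

$$\mathbf E\,H(T)\ge(1+c/\varepsilon)\ln Q.$$

A tree of small entropy may have many leaves, but the light ones can be removed.

**Lemma 8** *Let $0<\delta<1$. Every axis-parallel tree $T$ can be contracted to one with at most $e^{H(T)/\delta}$ leaves so that, with probability at least $1-\delta$, $X$ reaches the same leaf as before.*

**Proof** Call a leaf heavy if its probability is at least $e^{-H(T)/\delta}$. There are at most $e^{H(T)/\delta}$ heavy leaves. By Markov's inequality, the other leaves have total probability at most $\delta$. Whenever exactly one subtree of a node contains heavy leaves, replace the node by that subtree. Only heavy leaves remain, and their points still reach them. ∎

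For example, take $Y$ to be an optimal $k$-means partition and $\varepsilon\le1$. We obtain a tree with at most $k^{800/(\varepsilon\delta)}$ leaves whose cost is at most $1+\varepsilon$ times the optimum, once a fraction $\delta$ of the data is set aside.

## 4. Margin Bounds for Axis-Parallel Trees

We now ask a tree to identify the cell containing a sample. For this we need a margin between the cells.

**Definition 9** *A partition is $\gamma$-separated if $\|X\|\le1$ and the convex hulls of its cells, taken as subsets of the support of $X$, are at pairwise distance at least $\gamma$, where $0<\gamma\le2$.*

For data in the unit ball, this covers an oblique tree in which each sample is at distance at least $\gamma/2$ from the hyperplanes on its path, as in the perceptron decision trees of Bennett et al. (2000). It also covers Voronoi partitions and one-against-one linear classifiers with that margin.

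### 4.1 Oblique and Voronoi Partitions

**Theorem 10** *There is an absolute constant $c$ such that the following holds. If $Y$ is a $\gamma$-separated partition with $Q\ge2$ cells and $0<\delta\le1/2$, then some axis-parallel tree with at most $Q^{c\ln(1/\delta)/\gamma^2}$ leaves predicts $Y$ with error at most $\delta$.*

**Proof** We first obtain the constant error $\eta=1/400$. At any node, let the cells have conditional probabilities $\pi_y$ and means $\mu_y$. Each mean lies in the convex hull of its cell, so

$$B=\frac12\sum_{y,y'}\pi_y\pi_{y'}\|\mu_y-\mu_{y'}\|^2\ge\frac{\gamma^2}{2}\Big(1-\max_y\pi_y\Big).$$

Also $W\le1$. Hence the gain-ratio tree with $\varepsilon=\eta\gamma^2/4$ has majority-vote error at most $\eta/2$. By Theorem 6, its entropy is at most $3200\ln Q/(\eta\gamma^2)$. Lemma 8, applied with $\eta/2$ in place of $\delta$, gives error at most $\eta$ with at most $L_0=Q^{6400/(\eta^2\gamma^2)}$ leaves. This argument applies to every distribution on the support of $X$.

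We reduce the error by reweighting, following the approach of Kearns and Mansour (1999). For a node, let $P$ be its unconditional probability, let $e\le P$ be the probability of its non-majority points, and put $\Psi=\sqrt{eP}$. We claim that some subtree with at most $L_0$ leaves halves the sum of $\Psi$. Put $\beta=4\eta=1/100$, and assume $e>0$.

If $e\ge\beta P$, apply the first step directly. By the Cauchy–Schwarz inequality, the new sum is at most $\sqrt{\eta P\cdot P}\le\Psi/2$.

If $e<\beta P$, first rescale the majority cell to have mass $e$, and apply the first step to the resulting distribution. The leaves that predict the majority cell contain mass at most $\beta e$ from the other cells, so they contribute at most $\sqrt{\beta eP}$. The remaining leaves contain at most a fraction $\beta$ of the majority cell. Their original mass is therefore at most $e+\beta P\le2\beta P$, and their values of $e$ sum to at most the parent's. They contribute at most $\sqrt{2\beta eP}$. The total is below $\Psi/2$, which proves the claim.

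Apply the claim at every leaf for $\lceil\log_2(1/\delta)\rceil$ rounds. The final error is $\sum e\le\sum\Psi\le\delta$. ∎

In particular, a classifier that attaches an SVM to each cell of a $\gamma$-separated partition can be reproduced, up to error $\delta$, by attaching the same SVMs to the leaves of this tree. The next theorem, proved in Appendix B, shows that the exponent has the right order when $Q$ or $\delta$ is fixed.

**Theorem 11** *There is an absolute constant $c>0$ such that, for all $Q\ge2$, $0<\gamma\le1/2$ and $0<\delta\le1/10$, some $\gamma$-separated partition with $Q$ cells cannot be predicted with error at most $\delta$ by an axis-parallel tree with fewer than $(Q/\delta)^{c/\gamma^2}$ leaves. This partition is induced both by $Q$ Voronoi sites and by an oblique tree with $Q$ leaves.*

### 4.2 Homogeneous Leaves of the DTSVM Tree

Chang et al. (2010) observed that on some data sets most samples fall in homogeneous leaves. We show that a Euclidean margin forces this in any dimension.

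Consider two labels. For a cut at a heterogeneous node, let $p$ and $r$ be the fractions of the minority and majority classes sent to one child, and put

$$\Delta(p,r)=(\sqrt p-\sqrt r)^2+(\sqrt{1-p}-\sqrt{1-r})^2.$$

The following lemmas are proved in Appendix C.

**Lemma 12** *If the two classes are $\gamma$-separated, then every heterogeneous node has a cut with $\Delta(p,r)\ge2\kappa$, where $\kappa=\gamma^2/(80\ln(1+2/\gamma))$.*

**Lemma 13** *Let $0<\kappa\le1$ and $\theta=\kappa/200$. If $KL(p\|r)\ge\kappa$, then*

$$(pr)^{(1-\theta)/2}+\big((1-p)(1-r)\big)^{(1-\theta)/2}\le1.$$

**Theorem 14** *Suppose $n$ samples form two $\gamma$-separated classes, and let $\theta=\gamma^2/(16000\ln(1+2/\gamma))$.*

1. *The DTSVM tree with ceiling size $\sigma$ has at most $n^{1-\theta}$ heterogeneous leaves, each with fewer than $\sigma$ samples.*
2. *Its majority-vote training error is at most $(\sigma/n)^\theta$.*
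3. *If instead one repeatedly makes the split of largest gain weighted by node size, then the majority-vote training error after $t\ge1$ splits is at most $2t^{-\theta}$.*

**Proof** Let a node have $m\ge1$ minority and $M\ge m$ majority samples. The gain of a cut, multiplied by $m+M$, is

$$G=m\,KL(p\|z)+M\,KL(r\|z),\qquad z=\frac{mp+Mr}{m+M}.$$

Since $KL\ge\Delta$ and $\sqrt\Delta$ is a metric, $G\ge m\Delta(p,r)/2$. By Lemma 12, the chosen cut has $G\ge\kappa m$. In particular, growth never stops at a heterogeneous node for lack of gain.

The displayed $z$ minimizes the expression for $G$, so replacing it by $r$ gives $G\le m\,KL(p\|r)$. The chosen cut therefore satisfies the hypothesis of Lemma 13. It follows that, at every stage of growth,

$$\sum_{\text{leaves}}m^{1-\theta}\le\sum_{\text{leaves}}(mM)^{(1-\theta)/2}\le n^{1-\theta}.\tag{5}$$

A heterogeneous leaf has $1\le m<\sigma$, so (5) gives the first two items.

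For the third item, the values of $G$ sum to at most $n\ln2$. Hence one of the $t$ splits has $G\le n/t$. Just before that split, every leaf has $m\le n/(\kappa t)$. By (5), the error is then at most $(\kappa t)^{-\theta}\le2t^{-\theta}$, and later splits cannot increase it. ∎

Only Lemma 12 uses the geometry. Under the weak-hypothesis assumption of Kearns and Mansour (1999) with advantage $a$, some split has $\Delta\ge(p-r)^2\ge4a^2$. The same proof then gives error $\delta\le1/2$ after $(1/\delta)^{O(1/a^2)}$ splits, whereas their bound for the entropy criterion is $(1/\delta)^{O(\log(1/\delta)/a^2)}$.

## 5. Conclusion

We have determined, up to absolute constants, the worst-case price in entropy and distortion of decomposing data with axis-parallel cuts. A relative loss $\varepsilon$ in distortion costs a relative loss of order $1/\varepsilon$ in entropy, whatever the dimension. For partitions with a fixed margin, and at a fixed error, the price in leaves is polynomial.

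These results concern the decomposition itself. They do not bound the depth of the trees or compare the test accuracy of local and global SVMs, and the constants are far too large for numerical use. Theorem 14 assumes a linear margin in the input space. The exact number of leaves needed when both $Q$ and $1/\delta$ grow remains open.

## Appendix A. Proofs of Lemmas 2 and 3

Both inequalities are invariant under translation and scaling of $U$. We therefore assume that $U$ has mean $0$ and variance $1$. Then $\tau=1+|t|$ and $w=\tau/(1+\ln\tau)\ge1$.

**Proof of Lemma 2** Fix a value $y$. Let $A_t$ be the event $\{U\ge t\}$ for $t>0$ and the event $\{U<t\}$ for $t<0$. Put

$$p=\Pr(A_t),\qquad z=\Pr(A_t\mid Y=y),\qquad u=|z-p|,\qquad k=KL(z\|p),$$

all regarded as functions of $t$. The tail formula for the mean gives $|\mathbf E[U|Y=y]|\le\int u\,dt$. Cantelli's inequality gives $p\le1/(1+t^2)\le2/\tau^2$. If $p=0$, then $u=0$.

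Let $\phi(x)=(1+x)\ln(1+x)-x$. We have $\phi(x)\ge\frac{|x|}2\ln(1+|x|)$ for $x\ge-1$. For $x\ge0$ this follows from $\ln(1+x)\ge2x/(2+x)$, and for $x\le0$ from $\phi(x)\ge x^2/2$. Since $k\ge p\,\phi((z-p)/p)$, we obtain

$$k\ge\frac u2\ln\Big(1+\frac{u\tau^2}{2}\Big).\tag{6}$$

Let $S_1$ be the set of $t$ with $u\le\tau^{-3/2}$. There, (6) and concavity of the logarithm give

$$k\ge\tfrac12u^2\tau^{3/2}\ln(1+\sqrt\tau/2)\ge u^2\tau^{3/2}/5.$$

Since $\int\tau^{-3/2}dt=4$, the Cauchy–Schwarz inequality yields $(\int_{S_1}u)^2\le20\int_{S_1}wk$.

Let $S_2$ be the complement of $S_1$. By the arithmetic–geometric mean inequality, $1+\sqrt\tau/2\ge\frac32\tau^{1/6}$. Thus (6) gives $k\ge u(1+\ln\tau)/12$ on $S_2$. Any function $0\le f\le1$ satisfies $(\int f)^2\le4\int|t|f$, because for a given integral the right side is smallest for the indicator of a centered interval. Hence $(\int_{S_2}u)^2\le48\int_{S_2}wk$.

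Combining the two parts by the Cauchy–Schwarz inequality gives $\mathbf E[U|Y=y]^2\le68\int wk$. Finally, average over $y$. The average of $k$ is $I(\mathbf 1\{U\ge t\};Y)$. ∎

**Proof of Lemma 3** Fix $y$, and let $\mu$ and $r$ be the conditional mean and standard deviation of $U$. If $r=0$, this value contributes nothing, so assume $r>0$. Put $x=|t-\mu|$. Let $z$ be the conditional probability of $\{U\ge t\}$ when $t>\mu$, and of $\{U<t\}$ when $t<\mu$. Then $\int xz\,dt=r^2/2$.

Entropy is at most cross-entropy, so $H_2(z)\le bz+\ln(1+e^{-b})\le bz+e^{-b}$ for every real $b$. In particular,

$$H_2(z)\le3z\ln(1+x/r)+(1+x/r)^{-3}.\tag{7}$$

The function $\tau/(1+\ln\tau)$ is increasing for $\tau\ge1$, and $\tau\le1+|\mu|+x$. Therefore

$$w\le1+|\mu|+\frac{x}{1+\ln(1+x)}.$$

We use the two bounds $\ln(1+x/r)\le x/r$ and $\ln(1+x/r)\le(1+\ln(1+x))(1+1/r)$. With them, the first term of (7) contributes at most $\frac32(1+|\mu|)r+\frac32(r^2+r)$ to $\int wH_2(z)\,dt$. Since $w\le1+|\mu|+x$, the second term contributes at most $(1+|\mu|)r+r^2$. Altogether,

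$$\int wH_2(z)\,dt\le4r+\tfrac52r(|\mu|+r).$$

Average over $y$, using $\mathbf E(\mu^2+r^2)=1$ and the Cauchy–Schwarz inequality. The result is at most $(4+\frac52\sqrt2)\sqrt{\mathbf Er^2}\le8\sqrt{\mathbf Er^2}$. ∎

## Appendix B. Proofs of Theorems 7 and 11

We use two data sets. The first is related to the majority-function lower bound for boosting (see Kearns and Mansour, 1999). The second adapts the random-center instances of Dasgupta et al. (2020) and Makarychev and Shan (2022).

In both, $X$ is generated from an index $J$ that is uniform on $\{1,\dots,Q\}$. Let $e=e(T)$ be the least error in guessing $J$ from the leaf. Fano's inequality gives

$$I(T;J)\ge(1-e)\ln Q-H_2(e).\tag{8}$$

The Voronoi partition $Y$ with sites $\mathbf E[X|J=i]$ has $D(Y)\le D(J)$. For Theorem 7, it therefore suffices to consider random trees with $\mathbf E\,D(T)\le(1+\varepsilon)D(J)$.

### B.1 The Biased Cube

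Let $0<b\le1/2$, let $d\ge Q$ be a large power of two, and let $u_1,\dots,u_Q\in\{-1,1\}^d$ be orthogonal. Given $J=i$, let $\sqrt d\,X$ have independent $\pm1$ coordinates with mean vector $bu_i$. Then $D(J)=1-b^2$.

A proper cut reads one new coordinate. Its entropy is at most $\ln2$, and its entropy given $J$ is $H_2((1+b)/2)\ge\max\{1/2,\ \ln2-b^2\}$. If $N$ is the expected number of coordinates read, then

$$N\le2H(T),\qquad I(T;J)\le b^2N\le2b^2H(T).\tag{9}$$

Consider a leaf at which $\ell$ coordinates have been read and $J$ has posterior $\pi$. By orthogonality, the mean of $X$ there has squared norm at most $\ell/d+b^2\sum_i\pi_i^2\le\ell/d+b^2\max_i\pi_i$. Since $\|X\|=1$,

$$D(T)\ge D(J)+b^2e-2H(T)/d.\tag{10}$$

**Proof of Theorem 7 for $\varepsilon\le1/64$** Take $b^2=4\varepsilon$ and $Q\ge16$. We may assume $\mathbf E\,H(T)\le(\ln Q)/\varepsilon$. For large $d$, (10) then gives $\mathbf E\,e\le1/2$. By (8), $\mathbf E\,I(T;J)\ge\frac12\ln Q-\ln2\ge\frac14\ln Q$. By (9),

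$$\mathbf E\,H(T)\ge\frac{\ln Q}{32\varepsilon}\ge\Big(1+\frac1{64\varepsilon}\Big)\ln Q.\qquad∎$$

**Proof of Theorem 11** Take $b=\gamma$, and put $\bar u_i=u_i/\sqrt d$. Condition on the event that

$$|\langle X,\bar u_i\rangle-b\,\mathbf 1\{J=i\}|\le b/8\quad\text{for all }i.$$

By Chebyshev's inequality, this event fails with probability at most $\delta/4$ when $d$ is large. On the event, $J$ is a function of $X$. The direction $(\bar u_i-\bar u_{i'})/\sqrt2$ separates cells $i$ and $i'$ by at least $3b/(2\sqrt2)>\gamma$. The partition is induced by the sites $b\bar u_i$, and also by testing $\langle x,\bar u_i\rangle\ge b/2$ for $i=1,\dots,Q-1$ in turn.

Suppose a tree with $L$ leaves has error at most $\delta$ on this data set. Under the unconditioned distribution, its error is at most $5\delta/4\le1/8$. By (8), $I(T;J)\ge\frac14\ln Q$. By (9), $\ln L\ge H(T)\ge\ln Q/(8\gamma^2)$.

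Next, take the two indices with the smallest conditional errors. These errors sum to at most $5\delta/2$. Given either index, the leaf has entropy at most $\ln L$, so at most $2\ln L$ coordinates are read on average. Each contributes at most $b\ln\frac{1+b}{1-b}\le3b^2$ to the divergence between the two leaf distributions. That divergence is thus at most $6\gamma^2\ln L$.

For two distributions with divergence $K$, the two errors of any test sum to at least $\frac12e^{-K}$ (Tsybakov, 2009, Chapter 2). Hence $\ln L\ge\ln(1/(5\delta))/(6\gamma^2)$. Since $\ln(1/(5\delta))\ge0.3\ln(1/\delta)$, averaging the two bounds on $\ln L$ completes the proof. ∎

### B.2 The Noisy Code

**Proof of Theorem 7 for $\varepsilon>1/64$** Fix $q=\lceil4000(1+\varepsilon)\rceil$, let $Q$ be large, and put $d=\lceil\ln^2Q\rceil$. Draw codewords $a_1,\dots,a_Q$ independently and uniformly from $\{1,\dots,q\}^d$. Let $X=a_J+\xi$, where $\xi$ is independent and uniform on $\{0,1\}^d$. Then $D(J)=d/4$.

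For a nonempty box $A\subseteq\{1,\dots,q+1\}^d$, define

$$f_A(a)=\Pr(a+\xi\in A),\qquad g_A=f_A\ln(1/f_A),\qquad\nu(A)=\mathbf E_af_A(a),$$

where $a$ is uniform. Both $f_A$ and $\nu(A)=\prod_j\nu_j$ factor over the coordinates, and each $\nu_j\ge1/(2q)$. If side $j$ is not the full range, then the $j$th factor of $f_A$ equals $1/2$ for at least one value of that coordinate. Summing over such sides,

$$\mathbf E_ag_A(a)\ge\nu(A)\sum_{j:\,\nu_j<1}\frac{\ln2}{2q\nu_j}\ge\frac{\ln2}{2q}\,\nu(A)\ln\frac1{\nu(A)}.$$

Call a box *large* if $\nu(A)>Q^{-1/2}$, and *critical* if $Q^{-1/2}/(2q)\le\nu(A)\le Q^{-1/2}$. There are $e^{O(\ln^2Q)}$ boxes, and $f_A,g_A\in[0,1]$. The multiplicative Chernoff bound has failure probability $e^{-\Omega(\sqrt Q)}$ for each of the estimates below. So, with probability tending to one:

- Every large or critical box has $\nu(A)/2\le\Pr(X\in A)\le2\nu(A)$.
- Every critical box has $\frac1Q\sum_ig_A(a_i)\ge\frac12\mathbf E_ag_A(a)\ge\Pr(X\in A)\dfrac{\ln Q}{24q}$.

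By Hoeffding's inequality, with probability tending to one all codewords are also at least $q\sqrt d/3$ apart. Fix codewords with these three properties.

Given a tree $T$, cut each path at its first node that is not large, obtaining $T'$. One cut reduces $\nu$ by a factor of at most $2q$ on a nonempty box. Thus each nonempty leaf of $T'$ is either critical or a large leaf of $T$.

A large leaf has probability at least $2/Q$, so any guess of $J$ there fails with conditional probability at least $1/2$. Large leaves therefore have total probability at most $2e$. Consequently,

$$H(T|J)\ge H(T'|J)=\sum_{\text{leaves }A\text{ of }T'}\frac1Q\sum_ig_A(a_i)\ge(1-2e)\frac{\ln Q}{24q}.$$

Adding (8), we obtain

$$H(T)\ge\Big(1+\frac1{24q}-2e\Big)\ln Q-\ln2.\tag{11}$$

To bound $e$, guess the codeword nearest to the mean of the leaf. When this guess is wrong, $X$ is at distance at least $q\sqrt d/6-\sqrt d\ge q\sqrt d/12$ from that mean. Hence $e\le144D(T)/(q^2d)$, and

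$$2\,\mathbf E\,e\le\frac{72(1+\varepsilon)}{q^2}\le\frac1{48q}.$$

For large $Q$, (11) now gives $\mathbf E\,H(T)\ge(1+1/(50q))\ln Q$. Since $q=O(\varepsilon)$ in this range, the theorem follows. ∎

## Appendix C. Proofs of Lemmas 12 and 13

The logarithmic loss in Lemma 12 is of the kind found by Pensia et al. (2024) for quantized hypothesis testing.

**Proof of Lemma 12** Let $\Delta^*$ be the largest value of $\Delta$ over all cuts. For a feature $U$, let $s^2$ be the sum of its second moments in the two classes, and assume $s>0$. Let $p_t$ and $r_t$ be the class probabilities of $\{U\ge t\}$ for $t>0$ and of $\{U<t\}$ for $t<0$. With $a_t=p_t+r_t$, we have

$$\int|t|a_t\,dt=\frac{s^2}2,\qquad\int a_t\,dt\le\sqrt2\,s,\qquad|p_t-r_t|\le\sqrt{2\Delta^*a_t}.$$

The class means of $U$ differ by at most $\int|p_t-r_t|\,dt$. The range $|t|>2s/\gamma$ contributes at most $\gamma s/4$. Put $\Lambda=\ln(1+2/\gamma)$. By the Cauchy–Schwarz inequality, the remaining range contributes at most

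$$\sqrt{2\Delta^*}\left(\int(|t|+s)a_t\,dt\right)^{1/2}\left(\int_{|t|\le2s/\gamma}\frac{dt}{|t|+s}\right)^{1/2}\le s\sqrt{8\Delta^*\Lambda}.$$

The values of $s^2$ sum to at most $2$ over the features, and the class means are at least $\gamma$ apart. Thus $\gamma\le\sqrt2\,(\gamma/4+\sqrt{8\Delta^*\Lambda})$, which gives $\Delta^*\ge\gamma^2/(40\Lambda)$. ∎

**Proof of Lemma 13** By exchanging the children, assume $p>r$.

Suppose first that $p\le81r$. Then

$$\kappa\le KL(p\|r)\le\frac{(p-r)^2}{r}+\frac{(p-r)^2}{1-r}\le100\,\Delta(p,r).$$

Hence $\sqrt{pr}+\sqrt{(1-p)(1-r)}=1-\Delta/2\le1-\theta$. By concavity, the sum in the lemma is at most $2^\theta(1-\theta)^{1-\theta}\le1$.

Suppose next that $p>81r$. The second term of the sum is at most $(1-p)^{1/4}\le1-p/4$. If $r=0$, the first term vanishes. Otherwise put $\ell=\ln(p/r)>\ln81$. Since $\kappa\le KL(p\|r)\le p\ell$, we have $1/p\le e^\ell/\kappa$. Also $\kappa^{-\theta}<1.01$ and $\theta\le1/200$. Therefore

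$$(pr)^{(1-\theta)/2}=p\cdot p^{-\theta}e^{-\ell(1-\theta)/2}\le p\,\kappa^{-\theta}\,81^{-(1-3\theta)/2}\le p/4.\qquad∎$$

## References

T. Argov and T. Wagner. SpEx: A spectral approach to explainable clustering. In *Advances in Neural Information Processing Systems*, 2025.

K. P. Bennett, N. Cristianini, J. Shawe-Taylor, and D. Wu. Enlarging the margins in perceptron decision trees. *Machine Learning*, 41:295–313, 2000.

L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Chapman and Hall, 1984.

F. Chang, C.-Y. Guo, X.-R. Lin, and C.-J. Lu. Tree decomposition for large-scale SVM problems. *Journal of Machine Learning Research*, 11:2935–2972, 2010.

P. A. Chou, T. Lookabaugh, and R. M. Gray. Optimal pruning with applications to tree-structured source coding and modeling. *IEEE Transactions on Information Theory*, 35(2):299–315, 1989.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

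S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. In *ACM Symposium on Theory of Computing*, 2008.

S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. In *International Conference on Machine Learning*, 2020.

H. Esfandiari, V. Mirrokni, and S. Narayanan. Almost tight approximation algorithms for explainable clustering. In *ACM-SIAM Symposium on Discrete Algorithms*, 2022.

N. Frost, M. Moshkovitz, and C. Rashtchian. ExKMC: Expanding explainable $k$-means clustering. arXiv:2006.02399, 2020.

A. Gupta, M. R. Pittu, O. Svensson, and R. Yuan. The price of explainability for clustering. In *IEEE Symposium on Foundations of Computer Science*, 2023.

C.-J. Hsieh, S. Si, and I. S. Dhillon. A divide-and-conquer solver for kernel support vector machines. In *International Conference on Machine Learning*, 2014.

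M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128, 1999.

J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119, 2024.

K. Makarychev and L. Shan. Explainable $k$-means: Don't be greedy, plant bigger trees! In *ACM Symposium on Theory of Computing*, 2022.

M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. *Journal of Machine Learning Research*, 17, 2016.

A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 70, 2024.

J. R. Quinlan. Induction of decision trees. *Machine Learning*, 1:81–106, 1986.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

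A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Vempala. Randomly-oriented $k$-d trees adapt to intrinsic dimension. In *Foundations of Software Technology and Theoretical Computer Science*, 2012.

N. Verma, S. Kpotufe, and S. Dasgupta. Which spatial partition trees are adaptive to intrinsic dimension? In *Uncertainty in Artificial Intelligence*, 2009.

J. Ziv. On universal quantization. *IEEE Transactions on Information Theory*, 31(3):344–347, 1985.
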